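\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\dia}{\diamondsuit}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\HdPL}{\mathbf{HdPL}}
\newcommand{\ig}{\rightsquigarrow}
\newcommand{\dn}{{\downarrow}}
\newcommand{\bx}{\mathbf{x}}

\title{A Decidability Dichotomy for Many-Dimensional\\ Hybrid Dependent Product Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hybrid dependent product logic (HdPL), the accessibility relation of one dimension varies with the position in another. We consider HdPL with any finite number of dimensions and any directed graph of dependencies between them. Each dimension has nominals, satisfaction operators, and one diamond, whose relation is otherwise unrestricted. We prove that the logic is decidable if and only if every set of three dimensions contains a cycle of dependencies. In that case, it has the finite model property with a computable bound. In particular, every hierarchy of three or more dimensions is undecidable, while three dimensions that depend on one another in a circle are decidable.
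\end{abstract}

\section{Introduction}

Hybrid logic enriches modal logic with nominals, which name possible worlds, and with satisfaction operators $@_i$, which move the evaluation to a named world. Sano \cite{sano2010} combined two copies of it in two ways. In hybrid product logic (HPL), each of the two dimensions has a fixed accessibility relation. In hybrid dependent product logic (HdPL), the relation of the second dimension varies with the first coordinate. Nishimura \cite{nishimura2022} studied tableau calculi for both logics and left their decidability open. He also pointed out that adding a third dimension to HPL leads to undecidability.

That remark concerns independent dimensions, but dimensions are often not independent. Think of a hospital, described by an hour, a ward, and a nurse. The order of the hours depends on nothing. Which wards can be entered from the present one depends on the hour. Whom a nurse may call depends on both the hour and the ward. If $i$ names noon and $p$ means ``is on duty here now,'' then
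\[
 \langle\textsf{Call}\rangle\, @_i \langle\textsf{Enter}\rangle\, p
\]
says that I may call someone who, at noon, is on duty in a ward that can then be entered from this one.

In general, a directed graph $D$ on $n$ dimensions specifies which relation may depend on which coordinates, and it determines a logic $\HdPL(D)$. Which of these logics are decidable? We give a complete answer. Two dimensions that depend on each other count as a cycle.

\begin{thm}\label{main}
For every finite dependency graph $D$, the following are equivalent:
\begin{enumerate}[i)]
\item Every set of three dimensions contains a directed cycle of $D$.
\item Every satisfiable formula of $\HdPL(D)$ has a finite model, whose size is bounded by a computable function of the formula.
\item $\HdPL(D)$ is decidable.
\end{enumerate}
\end{thm}

Thus the logic of the hospital is undecidable, although no two of its dimensions are independent. In contrast, if the first dimension depends only on the second, the second only on the third, and the third only on the first, then the logic is decidable.

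The closest earlier results concern the two extreme graphs. When there are no dependencies and no nominals, we have the products of the modal logic $\mathbf K$. The logic $\mathbf K\times\mathbf K$ is decidable and is determined by finite product frames \cite{gabbay1998,gabbay2003}, whereas Hirsch, Hodkinson, and Kurucz \cite{hirsch2002} proved that $\mathbf K^n$ is undecidable for $n\ge3$. When every dimension depends on all the others, the standard translation falls into the guarded fragment \cite{andreka1998}, which has the finite model property \cite{graedel1999}. For the graphs in between, a guard covers only some of the free variables, and we know of no earlier classification. The case $n=2$ of Theorem \ref{main} answers the decidability question of \cite{nishimura2022}, but it is close to the results on $\mathbf K\times\mathbf K$. The main content of the theorem lies in higher dimensions.

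The negative half is a short tiling argument in the spirit of \cite{kahr1962}. For the positive half, we unravel a model into terms and choose types for them at random, an idea due to Gurevich and Shelah \cite{gurevich1983}. The obstacle is that two compatible types can be amalgamated, but three in general cannot. We therefore attach to each tuple of terms a finite structure, called a cell, in which at most two amalgamands ever meet. A cell is a convex geometry \cite{edelman1985} whose closed sets have at most two extreme points. Since satisfaction operators allow a term to be dropped and met again, one tuple can be reached in very different ways. Most of our work goes into making its cell independent of the way.

Section \ref{secsem} defines the logics, and Section \ref{secund} proves undecidability. Section \ref{seccell} gives the rules that build cells, and Section \ref{secuniq} shows that their result is unique. Section \ref{secfmp} constructs finite models.

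\section{Kripke Semantics of Many-Dimensional HdPL}\label{secsem}

\begin{dfn}
A \emph{dependency graph} is a tuple $D=(D_1,\dots,D_n)$, where $D_k\subseteq\{1,\dots,n\}\setminus\{k\}$. It has an edge from $k$ to each $l\in D_k$. We write $l\ig k$ (``$l$ is ignored by $k$'') if $l\ne k$ and $l\notin D_k$. An \emph{acyclic triple} is a set of three dimensions that contains no directed cycle.
\end{dfn}

By topological sorting, $D$ has an acyclic triple iff there are $j,k,l$ with $j\ig k\ig l$ and $j\ig l$.

\begin{dfn}
Let $\Prop,\Nom_1,\dots,\Nom_n$ be disjoint countably infinite sets. Formulae are given by
\[
 \varphi ::= p \mid i \mid \neg\varphi \mid \varphi\land\varphi \mid \dia_k\varphi \mid @_i\varphi ,
\]
where $p\in\Prop$, $1\le k\le n$, and $i\in\Nom_1\cup\dots\cup\Nom_n$. The other connectives and $\square_k$ are the usual abbreviations.
\end{dfn}

For a tuple $\bx=(x_1,\dots,x_n)$, we write $\bx|_J$ for its restriction to a set $J$ of dimensions, and $\bx[k:=y]$ for the result of replacing $x_k$ by $y$.

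\begin{dfn}
A \emph{$D$-model} $\M$ consists of:
\begin{itemize}
\item non-empty sets $W_1,\dots,W_n$, with $W=W_1\times\dots\times W_n$,
\item a binary relation $R_k(\mathbf y)$ on $W_k$ for each $k$ and each $\mathbf y\in\prod_{l\in D_k}W_l$,
\item a set $V(p)\subseteq W$ for each $p\in\Prop$, and an element $i^V\in W_k$ for each $i\in\Nom_k$.
\end{itemize}
Satisfaction has the usual Boolean clauses and, for $i\in\Nom_k$, the following ones:
\begin{align*}
\M,\bx\models p &\quad\text{iff}\quad \bx\in V(p),\\
\M,\bx\models i &\quad\text{iff}\quad x_k=i^V,\\
\M,\bx\models @_i\varphi &\quad\text{iff}\quad \M,\bx[k:=i^V]\models\varphi,\\
\M,\bx\models\dia_k\varphi &\quad\text{iff}\quad \M,\bx[k:=y]\models\varphi\text{ for some $y$ with }x_k\,R_k(\bx|_{D_k})\,y.
\end{align*}
$\HdPL(D)$ is the set of formulae true at all points of all $D$-models.
\end{dfn}

The logics HPL and HdPL of \cite{sano2010,nishimura2022} are the cases $D=(\emptyset,\emptyset)$ and $D=(\emptyset,\{1\})$.

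\section{Undecidability}\label{secund}

A \emph{tile} $t$ has four colours $\mathrm{left}(t)$, $\mathrm{right}(t)$, $\mathrm{down}(t)$, and $\mathrm{up}(t)$. It is undecidable whether a given finite set of tiles can cover $\mathbb N\times\mathbb N$ so that adjacent edges have the same colour \cite{berger1966}.

\begin{thm}[undecidability]\label{thmund}
If $D$ has an acyclic triple, then $\HdPL(D)$ is undecidable.
\end{thm}
\begin{proof}
Renumber the dimensions so that $3\ig2\ig1$ and $3\ig1$. Our formula never changes the other coordinates, so we omit them. Take $i\in\Nom_1$, $a\in\Nom_2$, and $c\in\Nom_3$. Abbreviate $@_i\square_1$, $@_a\square_2$, and $@_c\square_3$ by $\forall_1$, $\forall_2$, and $\forall_3$, and define $\exists_k$ dually. Take variables $e$ and $s$, a variable $p_t$ for each tile, and a variable $q_\gamma$ for each colour. Let $[\gamma]$ be $q_\gamma\land\bigwedge_{\delta\ne\gamma}\neg q_\delta$, and put
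\begin{align*}
\chi=\bigvee_t\Big(@_ip_t
 &\land(@_ce\to @_a[\mathrm{left}(t)])\land(@_cs\to @_a[\mathrm{right}(t)])\\[-2mm]
 &\land(@_ae\to @_c[\mathrm{down}(t)])\land(@_as\to @_c[\mathrm{up}(t)])\Big).
\end{align*}
Let $\varphi$ be $@_i@_a@_c$ applied to the conjunction of
\[
\exists_1\top,\qquad \forall_1\exists_2(e\land\exists_1s),\qquad
\forall_1\exists_3(e\land\exists_1s),\qquad \forall_1\forall_3\forall_1\forall_2\forall_1\chi .
\]

Suppose that $\varphi$ holds in a $D$-model, and write $i,a,c$ for their denotations. By the first three conjuncts, there are successors $x_j,x'_j$ of $i$ and elements $y_j,z_j$ $(j\in\mathbb N)$ such that:
\begin{itemize}
\item $y_j$ is a successor of $a$ at $(x_j,a,c)$, $e$ holds at $(x_j,y_j,c)$, and $s$ holds at $(x_{j+1},y_j,c)$;
\item $z_j$ is a successor of $c$ at $(x'_j,a,c)$, $e$ holds at $(x'_j,a,z_j)$, and $s$ holds at $(x'_{j+1},a,z_j)$.
\end{itemize}
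The relation $R_1$ ignores the second and third coordinates, and $R_2$ ignores the third. Hence we can instantiate the last conjunct with $x'_k,z_k,x_j,y_j,x$, for any successor $x$ of $i$. Thus $\chi$ holds at $(x,y_j,z_k)$.

To make the tile in $\chi$ independent of $x$, we add to $\varphi$, under its prefix $@_i@_a@_c$, the fifth conjunct $\forall_1\forall_3\forall_1\forall_2\,@_i\bigwedge_{t\ne t'}\neg(p_t\land p_{t'})$. Then exactly one $p_t$ holds at $(i,y_j,z_k)$. Call this tile $t_{j,k}$. Evaluating $\chi$ at $(x_{j+1},y_j,z_k)$ and at $(x_{j+1},y_{j+1},z_k)$ shows that both $[\mathrm{right}(t_{j,k})]$ and $[\mathrm{left}(t_{j+1,k})]$ hold at $(x_{j+1},a,z_k)$. So these colours are equal. In the same way, both $[\mathrm{up}(t_{j,k})]$ and $[\mathrm{down}(t_{j,k+1})]$ hold at $(x'_{k+1},y_j,c)$. Therefore, we have a tiling.

Conversely, let $(t_{j,k})$ be a tiling. Give each of the three dimensions the set $\mathbb N\cup\{*\}$ and the constant relation $\{*\}\times\mathbb N$, and let $i,a,c$ denote $*$. Make $e$ true exactly at the points $(j,j,*)$ and $(j,*,j)$, and $s$ exactly at $(j+1,j,*)$ and $(j+1,*,j)$. Put the tile $t_{j,k}$ at $(*,j,k)$, its left colour at $(j,*,k)$, and its lower colour at $(k,j,*)$. All five conjuncts then hold at $(*,*,*)$.
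\end{proof}

\section{Cells and Placements}\label{seccell}

This section and the next are purely combinatorial. Section \ref{secfmp} needs only the notions of cell and placement, Lemma \ref{lemladder}, and Theorem \ref{thmplace}.

\subsection{Terms and Cells}

Fix a finite set of \emph{terms}, which we identify with natural numbers. Each term $z$ has a set $\pi z$ of \emph{parents}, all smaller than $z$. We write $y\lessdot z$ for $y\in\pi z$. The \emph{subterms} of $z$ are $z$ and its iterated parents. A \emph{clique} is a set of terms any two of which are related by $\lessdot$ in one direction. We also fix an irreflexive relation $\ig$ on terms, and we assume:
\begin{description}
\item[(T1)] There are no $x,y,z$ with $x\ig y\ig z$ and $x\ig z$.
\item[(T2)] If $y\lessdot z$, then not $y\ig z$.
\item[(T3)] For all $u$ and $z$, the set $\{y\in\pi u\mid y\ig z\}$ is a clique.
\end{description}
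We write $X+z$ and $X-z$ for adding and deleting one element, and we put
\[
X^z=(X-z)\cup\pi z .
\]
Sets of terms are ordered by their weight $\sum_{x\in X}2^x$. Proper subsets of $X$ are smaller than $X$, and so is $X^z$ for $z\in X$.

\begin{dfn}[cell]
A \emph{cell} is a finite set $C$ of \emph{nodes} with the following data. Each node is labelled by a term, and different nodes may have the same label. If $p$ is labelled by $z$ and $y\lessdot z$, then a node $p.y$ labelled by $y$ is specified. We write $\dn P$ for the closure of $P$ under the maps $p\mapsto p.y$. Some of the closed sets are designated as \emph{faces}. A node $p$ of a face $G$ is \emph{loose} in $G$ if $G-p$ is a face. We require:
\begin{description}
\item[(C1)] $\emptyset$, $C$, and all sets $\dn p$ are faces, and faces are closed under intersection.
\item[(C2)] If $F\subsetneq G$ are faces, then some node of $G\setminus F$ is loose in $G$.
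\item[(C3)] Every face has at most two loose nodes.
\end{description}
\end{dfn}

Each face, with the faces inside it, is again a cell. A node is \emph{maximal} if it is not of the form $p.y$. Loose nodes of $C$ are maximal. A \emph{ladder} is an increasing sequence of faces in which each step adds one node. By (C2), there is a ladder from any face to any face that contains it.

\begin{lem}\label{lemladder}
Let $C$ be a cell.
\begin{enumerate}[i)]
\item If $p$ is loose in $C$, then the faces containing $p$ form a ladder from $\dn p$ to $C$.
\item Add a new node $p$ whose parent nodes generate a face $F_0$, and take a ladder $F_0,\dots,F_s=C$. Declaring the sets $F_i+p$ to be additional faces gives a cell. Every cell with a loose node $p$ arises in this way.
\item If $C$ has at most two maximal nodes, then they are loose.
\end{enumerate}
\end{lem}
\begin{proof}
i) The node $p$ is loose in every face $G$ containing it, because $G-p=G\cap(C-p)$. So $G$ has at most one other loose node $q$. By (C2), every face that contains $p$ and lies properly inside $G$ lies inside $G-q$. Now descend from $C$.

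ii) (C1) is clear. The loose nodes of $F_i+p$ are $p$ and, for $i>0$, the node of $F_i\setminus F_{i-1}$. This gives (C2) and (C3). The last statement follows from i) by deleting $p$ from each face of the ladder.

iii) If $p,q$ are the maximal nodes, then (C2) for $\dn p\subsetneq C$ shows that $q$ is loose. If there is only one maximal node, use $\emptyset\subsetneq C$.
\end{proof}

In the situation of ii), we say that $p$ is \emph{attached along} the ladder.

\begin{dfn}[placement]
A \emph{placement} of a set $X$ of terms is a cell $C$ together with a node $\bar x$ labelled by $x$ for each $x\in X$, such that $C=\dn\bar X$. For $Y\subseteq X$, a term $x$ is \emph{under} $Y$ if $\bar x\in\dn\bar Y$. It is a \emph{top} if $\bar x$ is maximal. A placement with one top is \emph{unary}, and one with two tops is \emph{binary}.
\end{dfn}

There is at most one isomorphism between two placements of $X$ that respects the nodes $\bar x$. We identify isomorphic placements.

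\subsection{Rules}

\begin{dfn}[derivation]
The empty placement is derivable. Further placements are derived by two rules.
\begin{description}
\item[{[Ext]}] Let $z\in X$. Suppose that a placement of $X^z$ is derivable, and that either $X^z=\emptyset$ or $\pi z$ contains a top. Attach a new node $\bar z$, with $\bar z.y=\bar y$, along the unique ladder from $\dn\overline{\pi z}$ to the whole cell. This derives a placement of $X$.
\item[{[Fork]}] Let $(u,z)$ be a fork (Definition \ref{deffork}). It comes with a set $S(u,z)$ and a fixed placement of it, whose tops are among $u,z$. For every $X$ with $\{u,z\}\subseteq X\subseteq S(u,z)$, the induced placement of $X$ is derivable.
\end{description}
In both cases, we say that the rule \emph{adds} $z$. A set is \emph{derivable} if some placement of it is. A unary placement derived by [Ext] is \emph{native}.
\end{dfn}

A derivable placement has at most two tops. In [Ext], the set $\dn\overline{\pi z}$ is a face by Lemma \ref{lemres} below, applied to the premise. The ladder is unique by Lemma \ref{lemladder} i) and iii).

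Forks are defined by a recursion that runs together with the proof of uniqueness. We go through all sets $Z$ of terms in increasing order. If $Z=\{u,z\}$, we first \emph{examine} the pairs $(u,z)$ and $(z,u)$ according to Definition \ref{deffork}. Then, for any $Z$, we prove that $Z$ has at most one derivable placement, after which $Z$ is called \emph{settled}. A derivation of $Z$ uses only forks $(u,z)$ with $\{u,z\}\le Z$, so later stages do not affect $Z$. A term $u$ is \emph{safe} if every set of terms smaller than $u$ is settled. At stage $Z$, all members of $Z$ are safe. The lemmas below apply at any moment of this process, to derivations from the forks introduced so far.

\begin{dfn}[fork]\label{deffork}
The pair $(u,z)$ is a \emph{fork} if the following three conditions hold:
\begin{enumerate}[i)]
\item $u\ig z$, and all parents of $z$ are smaller than $u$.
\item It is not \emph{blocked}. Here, blocked means that $(\pi u\cup\pi z)+z$ is derivable with a top in $\pi u$.
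\item It has a \emph{source}, which is the first available of the following placements:
\begin{enumerate}[a)]
\item the native placement of $S_0=(\pi u\cup\pi z)+u$, if $\pi u\cup\pi z$ is derivable and all its members are under $\pi u$;
\item the placement of $S_0=S(u,e)$, if $(u,e)$ is an old fork and $e\in\pi z\subseteq S(u,e)$.
\end{enumerate}
\end{enumerate}
For a fork, put
\[
U=\{y\in S_0\cap\pi u\mid y\ig z\},\qquad L=U\cup\pi z,\qquad S(u,z)=L\cup\{u,z\}.
\]
We write $U(u,z)$ and $L(u,z)$ when needed. The source places $L+u$ in the cell $\dn\bar u$. By (T3) and Lemma \ref{lemmove} below, $L+z$ is derivable, and it is settled. We place $z$ by the first case that applies.
\begin{description}
\item[Inherited.] If $z$ is under $L$ in the placement of $L+z$, then $\bar z$ is the corresponding node of $\dn\bar L\subseteq\dn\bar u$.
\item[Witnessed.] A \emph{trail over $L$} is a sequence $w_0\lessdot\dots\lessdot w_m$ $(m\ge0)$ such that $\pi w_i\subseteq L\cup\{w_0,\dots,w_{i-1}\}$ for all $i\ge1$. A \emph{witness} is a trail over $L$ from $z$ to some $w<u$ such that $\pi u+w$ is derivable with $w$ under $\pi u$. If there is a witness, choose a shortest one. It gives a node $\bar w\in\dn\bar u$. Let $\bar z$ be the node reached from $\bar w$ by following the trail backwards.
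\item[New.] Otherwise, attach a new node $\bar z$. Its ladder starts with the ladder from $\dn\overline{\pi z}$ to $\dn\bar L$ along which $z$ is attached in the placement of $L+z$, and it continues by some fixed ladder from $\dn\bar L$ to $\dn\bar u$.
\end{description}
Inherited and witnessed forks are called \emph{old}.
\end{dfn}

The term $e$ in b) is unique. Indeed, if $e<e'$ both qualified, then $e'\in U(u,e)$, so $u\ig e'\ig e$ and $u\ig e$, contrary to (T1). An old fork gives a unary placement with top $u$, and a new fork gives a binary one. We maintain two invariants for every fork:
\begin{description}
\item[(F1)] The sets $L+u$ and $L+z$ generate faces, and their induced placements are derivable from earlier forks.
\item[(F2)] $\bar y=\bar u.y$ for $y\in U$, and $\bar y=\bar z.y$ for $y\in\pi z$.
\end{description}
(F1) follows from the construction and Lemma \ref{lemres}, except for $L+z$ in the witnessed case, which is Lemma \ref{lemwit}. The second half of (F2) then follows from Lemma \ref{lempar}. The first half is clear for a source of kind a). For kind b), either $y\in U(u,e)$ and we use (F2) for $(u,e)$, or $y\le e<z$ and we apply Lemma \ref{lempar} to the settled set $\{u,y\}$.

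\subsection{Basic Properties}

\begin{lem}[restriction]\label{lemres}
In a derivable placement of $X$, every $Y\subseteq X$ generates a face, and the induced placement of $Y$ is derivable.
\end{lem}
\begin{proof}
By induction on the order in which forks are introduced, and then on the derivation. For [Fork], either $Y\supseteq\{u,z\}$, or $Y$ lies in $L+u$ or in $L+z$ and we use (F1). For [Ext] adding $z$, if $z\notin Y$, then $Y\subseteq X^z$. If $z\in Y$, then the face generated by $Y^z$ lies on the ladder of $\bar z$, and a top of $X^z$ in $\pi z$ is also a top of $Y^z$. So [Ext] applies to $Y^z$ and gives the induced placement.
\end{proof}

We use this lemma without mention from now on.

\begin{lem}\label{lempar}
If $y\lessdot z$ and $\{y,z\}$ is settled, then $\bar y=\bar z.y$ in every derivable placement containing $y$ and $z$.
\end{lem}
\begin{proof}
The set $\{z\}$ is derivable, necessarily by [Ext] from $\pi z$. The same premise derives $\{y,z\}$ with $\bar y=\bar z.y$.
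\end{proof}

\begin{lem}\label{lemmove}
Let $X\supseteq\pi z$ be settled and derivable. Suppose that $X\setminus\pi z$ is a clique of terms $x\ig z$, and that the pairs $(x,z)$ with $x\in X$ have been examined. Then $X+z$ is derivable.
\end{lem}
\begin{proof}
If $X$ is empty or $\pi z$ contains a top, use [Ext]. Otherwise, by Lemma \ref{lempar}, the greatest member $u$ of the clique is the only top, and the rest of the clique lies in $\pi u$. If $(u,z)$ is blocked, then [Ext] adding $u$ derives $X+z$, since $(X+z)^u=(\pi u\cup\pi z)+z$.

Suppose that it is not blocked. If a source of kind a) is available, then $X+z\subseteq S(u,z)$. If not, then $X$ is not native, so it is derived from an old fork $(u,e)$ with $e\in X\subseteq S(u,e)$. By (T1), $e\ig z$ is impossible, so $e\in\pi z$. Hence $S(u,e)$ is the source, and again $X+z\subseteq S(u,z)$. In both cases, use [Fork].
\end{proof}

Trails over an arbitrary set $L$ are defined as in Definition \ref{deffork}.

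\begin{lem}\label{lemtrail}
Take a derivable placement of $L+r$ in which $r\notin L$ is a top, and a trail $r=w_0,\dots,w_m$ over $L$. Suppose that $\{w_{i-1},w_i\}$ is settled whenever $w_i\in L$. Then no $w_i$ belongs to $L$, and [Ext] adds $w_1,\dots,w_m$ in turn, deriving $L\cup\{w_0,\dots,w_m\}$.
\end{lem}
\begin{proof}
Before step $i$, the term $w_{i-1}$ is a top. So $w_i\in L$ would contradict Lemma \ref{lempar}, and [Ext] applies.
\end{proof}

\begin{dfn}
A top $t$ of a placement of $X$ is \emph{open} if the placement extends to a derivable placement of $X\cup\pi t$ with $\bar y=\bar t.y$ for all $y\lessdot t$. A derivation \emph{hangs from} $u$ if it starts with a new fork $(u,b_0)$ and continues by [Ext] adding $b_1,\dots,b_m$ $(m\ge0)$, with $u$ remaining a top throughout.
\end{dfn}

The top of a native placement is open.

\begin{lem}\label{lemhang}
Consider a derivation of a binary placement of $X$, and let $u$ be a safe top.
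\begin{enumerate}[i)]
\item If the derivation hangs from $u$, then $B=\{b_0,\dots,b_m\}$ is a trail over $L(u,b_0)$ ending in the other top, and $u\notin B$. The placement extends to a derivable placement of $\Omega=S(u,b_0)\cup B$. Its cell is the disjoint union of $\dn\bar u$ and $\bar B$.
\item Otherwise, $u$ is open.
\end{enumerate}
\end{lem}
\begin{proof}
i) Since $u$ remains a top, $u\ne b_i$, $u\notin\pi b_i$, and $b_{i-1}\lessdot b_i$. The members of $L(u,b_0)$ are smaller than $u$. So Lemma \ref{lemtrail} applies to the placement of $S(u,b_0)$.

ii) By induction on the derivation. If the last rule adds $u$, then the same rule derives $X\cup\pi u$. Otherwise, since the derivation does not hang from $u$, the last rule is [Ext] adding some $z\ne u$. Its premise has the tops $u$ and $t\lessdot z$, and its derivation does not hang from $u$. By the induction hypothesis, it extends to $X^z\cup\pi u$. If $z\in\pi u$, then $\{t,z\}$ is settled, and Lemma \ref{lempar} contradicts the fact that $t$ is a top. Thus $z\notin\pi u$, and [Ext] derives $X\cup\pi u$.
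\end{proof}

\section{Uniqueness of Placements}\label{secuniq}

\subsection{Where Trails Lead}

We first show that certain trails, followed backwards, reach the same node. In the next two lemmas, $u^*$ is a safe term.

For $w<u^*$, write $r\ll w$ if some set $\{r=w_0\lessdot\dots\lessdot w_m=w\}$ is derivable. In a derivable placement containing $w$, let $w[r]$ be the node reached from $\bar w$ by following this path backwards. By Lemma \ref{lempar}, it is the node of $r$ in the unique placement of $\{r,w\}$, so it does not depend on the path.

\begin{lem}\label{lemone}
Let $w,w'<u^*$ belong to one derivable placement. If $r\ll w$ and $r\ll w'$, then $w[r]=w'[r]$.
\end{lem}
\begin{proof}
By induction on the total length of the two paths. Restrict the placement to $\{w,w'\}$. If two of $r,w,w'$ are equal, the claim follows from the preceding remark. Otherwise, the last rule adds one of the two terms, say $w$. The same rule derives $\{w,w'\}\cup\pi w$. Replace $w$ by its predecessor on the path.
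\end{proof}

The next lemma compares two placements. It needs the side parents of each trail to be present in the \emph{other} placement.

\begin{lem}\label{lemtwo}
Take derivable placements of $X$ and $X'$ with the same tops. Assume that these tops are smaller than $u^*$, or that $u^*$ is the only top, so that the two cells can be identified. Let $L+r$ be derivable with $r\notin L$ as a top. Let two trails over $L$ lead from $r$ to $w\in X$ and to $w'\in X'$, where $w,w'$, and the members of $L$ are smaller than $u^*$. Assume that
\[
w'\ne r\ \Rightarrow\ L\setminus\pi r\subseteq X,\qquad
w\ne r\ \Rightarrow\ L\setminus\pi r\subseteq X'. \tag{$*$}
\]
Then the node $\rho=w[r]$ of the first placement equals the node $\rho'=w'[r]$ of the second.
\end{lem}
\begin{proof}
We begin with three observations.
\begin{enumerate}[(a)]
\item By Lemma \ref{lemtrail}, $r\ll w$ and $r\ll w'$. By the same lemma and uniqueness, no member of either trail is under a member of $L$ in any derivable placement. In particular, it is neither a member of $L$ nor a parent of one.
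\item We may discard from $L$ every term that is not a parent of a non-initial member of one of the trails. Then each $l\in L$ satisfies $l\ll w$ or $l\ll w'$. By Lemma \ref{lemone}, $l$ is not one of the common tops.
\item If $w\ne r$ and its predecessor on the trail is in $X$, we may \emph{shorten} the trail by one step. This preserves $\rho$ and $(*)$. The same holds for $w'$.
\end{enumerate}
We apply (b) and argue by induction on the size of the cell.

\medskip\noindent\textbf{Case 1: some top $t$ is open in both placements.}
If $t=r$, then $\rho=\bar t=\rho'$ by Lemma \ref{lemone}. Otherwise, add $\pi t$ to both sets, and shorten any trail that ends in $t$. Since $t\notin L$, the sets $X^t$ and $X'^t$ satisfy the hypotheses, and their cell is smaller.

\medskip\noindent\textbf{Case 2: the placements are unary, with top $x$.}
Suppose that $X$ is derived from an old fork $(x,e)$. If $e\notin L+w$, replace $X$ by $X^e$. If $e=w\ne r$, replace $X$ by $X^e$ and shorten the trail. These steps preserve the cell, $\rho$, and $(*)$, and they decrease $X$. So we reach one of three situations:
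\begin{description}
\item[(N)] $X$ is native.
\item[(P)] $e\in L$. By (a), $w\in U(x,e)+x$, so $\bar w$ is $\bar x$ or $\bar x.w$.
\item[(R)] $e=w=r$. Then $\rho$ is the node chosen for $r$ by the fork $(x,r)$.
\end{description}
Do the same with $X'$. If both sides are in (N), use Case 1. If one is in (P) and the other in (N) or (P), then $w$ and $w'$ lie in one native placement, and Lemma \ref{lemone} applies. If both are in (R), then $\rho=\rho'$.

By symmetry, it remains to treat $X$ in (R) and $X'$ in (N) or (P). Then $\pi x\cup\{x,w'\}$ is native, with $w'$ at the same node. Put $U_1=U(x,r)$ and $L_1=L(x,r)$. If $w'\ne r$, then $(*)$ and $x,r\notin L$ give $L\subseteq L_1$. So in any case the second trail is a trail over $L_1$.

Suppose that $(x,r)$ is witnessed by a trail ending in $w''$. Then $r$ is a top of $L_1+r$, and $L_1\setminus\pi r\subseteq\pi x$. Apply Case 1 to the native sets $\pi x\cup\{x,w''\}$ and $\pi x\cup\{x,w'\}$, with $L_1$ in place of $L$. This gives $\rho=\rho'$.

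Suppose that $(x,r)$ is inherited. Then $L_1+r$ is unary, its top is the greatest member $t$ of $U_1$, and $\rho$ is its node for $r$ in $\dn\bar t$. Since $\{t,w'\}\subseteq\pi x+w'$, it suffices to prove the following:
\begin{quote}
If $y$ is on the second trail and $\{t,y\}$ is derivable, then $y[r]=\rho$ in the placement of $\{t,y\}$.
\end{quote}
We use induction along the trail. For $y=r$, this is uniqueness for $\{t,r\}$. Let $y\ne r$, so that $L\subseteq L_1$.
\begin{itemize}
\item If $y$ is under $t$, apply the main induction hypothesis to $L_1+r$ and $\{t,y\}$, with the trivial trail on the first side. Their cell $\dn\bar t$ is smaller than $\dn\bar x$.
\item Let $\rho\in\dn\bar y$, and assume $\rho\ne y[r]$. Since $\rho$ is labelled by $r$, it lies in $\dn y[l]$ for some $l\in L$ with $l>r$ that is a parent of a trail member between $r$ and $y$. Then $l\in U_1$. By (a), $l\ne t$, so $l\lessdot t$. Lemma \ref{lemone} gives $y[l]=\bar t.l$. Hence $r$ is under $l$ in the placement of $L_1+r$, contrary to (a).
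\item Otherwise, $\{t,y\}$ is binary and $\rho\notin\dn\bar y$. If its derivation hung from $y$, then Lemma \ref{lemhang} i) would give a placement containing $r$ and $y$ in which $r$ is not under $y$. This contradicts $r\ll y$. So $y$ is open, and we pass to its predecessor.
\end{itemize}

\medskip\noindent\textbf{Case 3: the placements are binary, and Case 1 fails.}
By Lemma \ref{lemhang}, we can name the tops $u,v$ so that the derivation of $X$ hangs from $u$, and that of $X'$ hangs from $v$. Let $B$ and $A$ be the corresponding trails, starting with $b_0$ and $a_0$. Enlarge $X$ to $\Omega=S(u,b_0)\cup B$, and $X'$ to $\Omega'=S(v,a_0)\cup A$. In either placement,
\[
\text{every term $y$ has a top $t$ with $y\ll t$ and $\bar y=t[y]$.}\tag{$**$}
\]
For example, in $\Omega$ take $t=v$ if $y\in B\cup\pi b_0$, and $t=u$ otherwise.

Shorten the trails as long as $w\in B-r$ or $w'\in A-r$. If $w=r$, then $(**)$ and Lemma \ref{lemone}, applied in $\Omega'$, give $\rho=\rho'$. If $w\in\pi u+u$, then $w$ also belongs to $\Omega'$, at the same node, and Lemma \ref{lemone} applies again. The symmetric cases for $w'$ are the same. We are left with $w\lessdot b_0$ and $w'\lessdot a_0$. Then both are under $u$. Apply (b) once more. By $(**)$ and Lemma \ref{lemone}, the node of any $l\in L$ in either placement is $w[l]$ or $w'[l]$, so it lies in $\dn\bar u$. Restricting $\Omega$ and $\Omega'$ to their terms under $u$ therefore preserves $(*)$, and the cell becomes smaller.
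\end{proof}

Now we can supply the missing part of (F1).

\begin{lem}\label{lemwit}
For a witnessed fork $(u,z)$, the set $L+z$ generates a face of $\dn\bar u$, and its induced placement is the derivable one.
\end{lem}
\begin{proof}
Let $B$ be the witness, ending in $w$. Since the fork is not inherited, $z$ is a top of $L+z$. By Lemma \ref{lemtrail}, $L\cup B$ is derivable, and its cell is generated by $U+w$. This set is settled and is contained in $\pi u+w$. So there is an isomorphism $\theta$ from the cell of $L\cup B$ onto a face of $\dn\bar u$, which sends the nodes of $U$, $w$, and $z$ to those used by the fork.

It remains to show that $\theta$ agrees with the source on $L$. It suffices to check this on a top $f\in\pi z$ of the placement of $L$. Apply Lemma \ref{lemtwo} with $u^*=u$, $r=f$, and the set $L-f$. Take $X=L+u$, placed by the source, with the trivial trail. Take $X'=\{u,w\}$, placed natively, with the trail $f$ followed by $B$. These placements use only earlier forks, and $(*)$ holds. The conclusion is the required equality.
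\end{proof}

\subsection{The Uniqueness Step}

\begin{lem}\label{lemuniq}
At stage $Z$, any two derivations of $Z$ give the same placement.
\end{lem}
\begin{proof}
The empty set is trivial, and $\{u\}$ can only be derived by [Ext] from the settled set $\pi u$. If $|Z|\ge3$, the two placements agree on all subsets with at most two elements. So they have the same tops and the same cell. Each other term $x$ is under a top $t$, and the placement of $\{t,x\}$ determines its node.

Let $Z=\{u,v\}$. We first note:
\begin{quote}
$(\dagger)$ If $(u,v)$ is a fork, then a binary derivation of $Z$ either is [Fork] for $(u,v)$ or hangs from $v$.
\end{quote}
Indeed, [Ext] cannot add $v$, since the only top of the settled set $\pi v+u$ is $u\notin\pi v$. A new fork $(v,u)$ hangs from $v$. If [Ext] adds $u$, then the premise $\pi u+v$ has the top $v$ and a top in $\pi u$. Unless its derivation hangs from $v$, the top $v$ is open there, and so $(u,v)$ is blocked. This proves $(\dagger)$.

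\medskip\noindent\textbf{Both placements are unary.}
They have the same top, say $u$, and the same cell $\dn\bar u$. Each is native or comes from the old fork $(u,v)$, and we need only compare one of each kind. If the fork is inherited, then $v$ is under some $t\in U(u,v)$. Both placements extend to contain $t$ at $\bar u.t$, and the settled set $\{t,v\}$ determines $\bar v$. Otherwise, the native derivation shows that the trail consisting of $v$ alone is a witness. It is the shortest one, so the fork uses the native node.

\medskip\noindent\textbf{One is unary with top $u$, and the other is binary.}
We show that this is impossible. The term $v$ is a proper subterm of $u$, so some node of $\dn\bar u$ is labelled by $v$. If the binary derivation hung from $v$, then by Lemma \ref{lemhang} i) the only node labelled by $v$ would be the top $\bar v$. So it does not hang from $v$. By $(\dagger)$, the pair $(u,v)$ is not an old fork. Hence the unary placement is native, and $v$ is under $\pi u$ in the settled set $\pi u+v$. It follows that $u$ is not open in the binary placement. So the binary derivation hangs from $u$. But then its trail is a witness for its initial fork $(u,b_0)$, which is supposed to be new.

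\medskip\noindent\textbf{Both are binary, and there is a top $v$ from which neither hangs.}
Then $v$ is open in both, so deleting $\bar v$ leaves the placement of $\pi v+u$ in both. If neither derivation hangs from $u$, the same holds for $\bar u$. The two isomorphisms so obtained agree on all parent nodes of $\bar u$ and $\bar v$, and hence on their common domain. Every proper face omits $\bar u$ or $\bar v$, so their union is an isomorphism of placements.

Suppose that one derivation hangs from $u$. If it is [Fork] for $(u,v)$, then so is the other by $(\dagger)$. Otherwise, it ends with [Ext] adding $v$. Then there is only one ladder along which $\bar v$ can be attached, and Lemma \ref{lemladder} ii) gives the claim.

\medskip\noindent\textbf{The first derivation hangs from $u$, and the second hangs from $v$.}
Let $B$ and $A$ be their trails, ending in $v$ and $u$. Let $I$ and $I'$ be the sets $\dn\bar u\cap\dn\bar v$ in the two cells. Regard both as subsets of the unique cell of $\{u\}$, and also of the unique cell of $\{v\}$. By Lemma \ref{lemhang} i), $\dn\bar v=I\cup\bar B$ and $\dn\bar u=I'\cup\bar A$.

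A maximal node of $I$ is a parent node of a member of $\bar B$. So it is $\bar y$ for a term $y$ of the enlarged set $\Omega$. The sets $\{u,y\}$ and $\{v,y\}$ are settled, and $y$ is under $u$ and under $v$. No member of $A$ is under $v$ in the second enlarged placement, so $y\notin A$. Hence $I\subseteq I'$ inside $\dn\bar u$. Symmetrically, $I'\subseteq I$ inside $\dn\bar v$. By counting, $I=I'$ in both cells. For each maximal node $\bar y$ of this set, both placements identify the node of $y$ in $\{u,y\}$ with the node of $y$ in $\{v,y\}$. Thus they glue $\dn\bar u$ and $\dn\bar v$ in the same way.

It remains to compare the faces. Let $A_i$ and $B_j$ denote initial segments of $\bar A$ and $\bar B$. By (C2), the sets $I\cup A_i\cup\bar B$ and $I\cup\bar A\cup B_j$ are faces in both cells, and hence so is $I\cup A_i\cup B_j$. If both segments are non-empty, their last nodes are the two loose nodes of this face. By (C2), every other face lies inside $\dn\bar u$ or $\dn\bar v$. So the faces coincide.
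\end{proof}

This completes the recursion, and all sets are now settled. We collect the results.

\begin{thm}\label{thmplace}
Assume (T1)--(T3). Every derivable set $X$ has a unique derivable placement. Its cell $C(X)$ has at most two maximal nodes, and:
\begin{enumerate}[i)]
\item Every $Y\subseteq X$ is derivable, and its placement is the face that $Y$ generates in $C(X)$.
\item If $y,z\in X$ and $y\lessdot z$, then $\bar y=\bar z.y$.
\item If $\pi z\subseteq X$ and $X\setminus\pi z$ is a clique of terms $x\ig z$, then $X+z$ is derivable.
\end{enumerate}
\end{thm}

\section{Finite Model Property}\label{secfmp}

Assume that $D$ has no acyclic triple. Let $\M,\mathbf a\models\varphi$, and let $d\ge1$ bound the nesting depth of diamonds in $\varphi$. Call an element of $W_k$ \emph{named} if it is $a_k$ or the denotation of a nominal of $\varphi$. We regard $\M$ as a many-sorted first-order structure with equality. Its finite signature has constants for the named elements and predicates for the relations $R_k$ and the variables of $\varphi$. Each subformula $\psi$ of $\varphi$ has a standard translation $\psi(\bx)$ of quantifier rank at most $d$.

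\subsection{Reachable Tuples}

Fix a number $m$, to be chosen later. We build tuples whose $k$-th entry is a named element of $W_k$ or a term of sort $k$. The \emph{$k$-children} of such a tuple $\bx$ are the formal terms
\[
\langle k,\ \bx|_{D_k\cup\{k\}},\ j\rangle\qquad(1\le j\le m).
\]
They have sort $k$, and their parents are the terms among the entries of $\bx|_{D_k\cup\{k\}}$.

Let $\mathcal R_0$ consist of the tuples of named elements. Obtain $\mathcal R_{t+1}$ from $\mathcal R_t$ by adding $\bx[k:=z]$ for all $\bx\in\mathcal R_t$, all $k$, and all $k$-children $z$ of $\bx$, and then closing under the replacement of entries by named elements. Then $|\mathcal R_d|\le cm^d$, where $c$ is computable from $\varphi$ and $n$. We use the terms occurring in $\mathcal R_d$, numbered so that parents come first. Two terms are related by $\ig$ if their sorts are. Let $[\bx]$ be the set of terms among the entries of $\bx$.

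\begin{lem}\label{lemreach}
(T1)--(T3) hold. The set $[\bx]$ is derivable for every $\bx\in\mathcal R_d$. The set $[\bx]+z$ is derivable for every $\bx\in\mathcal R_{d-1}$ and every child $z$ of $\bx$.
\end{lem}
\begin{proof}
(T1) is the assumption on $D$, and (T2) is immediate. If $z$ is a child of $\bx$, then each $x\in[\bx]$ satisfies $x\lessdot z$ or $x\ig z$. By induction, any two terms of a tuple in $\mathcal R_d$ are related by $\lessdot$ or by $\ig$ in some direction. If both are $\ig$-related to a third term, then (T1) rules out the second alternative. Hence $\{x\in[\bx]\mid x\ig z\}$ is a clique for every $z$. Every $\pi u$ is contained in some $[\bx]$, so (T3) follows. The rest follows by induction from Theorem \ref{thmplace} i) and iii).
\end{proof}

\subsection{Choosing Types}

From now on, a cell means one isomorphic to a face of some $C(X)$. Terms have depth at most $d$ and at most $n$ parents, so a cell has at most $N=2(n+1)^d$ nodes.

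An \emph{assignment} on a cell $G$ maps each node to an element of $\M$ of the sort of its label. A \emph{type} on $G$ is an equivalence class of assignments, two assignments being equivalent if they satisfy the same first-order formulae of quantifier rank at most $N+d-|G|$. The number of types on a cell is bounded by a number $\kappa$ computable from $\varphi$ and $n$. Neither $N$ nor $\kappa$ depends on $m$.

We choose a type $\tau_G$ for each cell by induction on its size, invariantly under isomorphisms.

\begin{dfn}
A type $\tau$ on $G$ is \emph{admissible} if:
\begin{enumerate}[i)]
\item $g\circ\alpha=g$ for every $g\in\tau$ and every automorphism $\alpha$ of $G$.
\item For each loose node $p$, every member of $\tau_{G-p}$ extends to a member of $\tau$.
\end{enumerate}
\end{dfn}

\begin{lem}\label{lemadm}
Suppose that admissible types have been chosen for the cells smaller than $G$.
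\begin{enumerate}[i)]
\item If $g$ is invariant under the automorphisms of $G$, and $g|_{G-p}\in\tau_{G-p}$ for each loose $p$, then the type of $g$ is admissible.
\item There is an admissible type on $G$.\end{enumerate}
\end{lem}
\begin{proof}
i) Invariance is a set of equalities, so it is part of the type. Extendability to the type of $g$ is expressed with one more quantifier, so it depends only on the type on $G-p$.

ii) The empty cell is trivial. If $p$ is the only loose node, extend a member of $\tau_{G-p}$ arbitrarily and use i). Let $p,q$ be two loose nodes. Automorphisms of $G$ permute them and preserve the face $G_0=G-p-q$. Take $g_0\in\tau_{G_0}$, and extend it to $g_1\in\tau_{G-p}$ and to $g_2\in\tau_{G-q}$. If an automorphism $\alpha$ exchanges $p$ and $q$, we choose $g_2=g_1\circ\alpha|_{G-q}$. Now i) applies to $g_1\cup g_2$.
\end{proof}

For each isomorphism class of cells, take a representative and order its types uniformly at random, independently of the other classes. Let $\tau_G$ be the first admissible type. Admissible types are invariant under automorphisms, so this is well-defined on the whole class.

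If $F$ is a face of $G$, then we can follow a ladder to extend any member of $\tau_F$ to a member of $\tau_G$. Consider a first-order statement of quantifier rank at most $d$ about the terms of a derivable set $X$ and named elements. We say that it is \emph{declared} if it holds in $\M$ when each $x\in X$ is read as $g(\bar x)$, for $g\in\tau_{C(X)}$. By Theorem \ref{thmplace} i), this does not depend on the choice of $X$.

A \emph{demand} consists of a tuple $\bx\in\mathcal R_{d-1}$ and a subformula $\dia_k\psi$ of $\varphi$ for which $\exists y\,\omega(\bx,y)$ is declared, where $\omega(\bx,y)$ says
\[
\text{$y$ is unnamed,}\quad x_k\,R_k(\bx|_{D_k})\,y,\quad\text{and}\quad\psi(\bx[k:=y]).
\]
The demand is \emph{met} if $\omega(\bx,z)$ is declared for some $k$-child $z$ of $\bx$.

\begin{lem}\label{lemprob}
For some $m$ computable from $\varphi$ and $n$, there is a choice of types that meets all demands.
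\end{lem}
\begin{proof}
Fix $\bx$ and $\dia_k\psi$, put $C=C([\bx])$, and condition on the random orders for all faces of $C$. These determine whether we have a demand. Suppose that we do.

At least $m-N$ of the $k$-children $z$ of $\bx$ do not label any node of $C$. Fix one of them. By Lemma \ref{lemreach} and Theorem \ref{thmplace}, $C([\bx]+z)$ consists of its face $C$ and one further node $\bar z$. By Lemma \ref{lemladder}, this node is attached along a ladder $F_0,\dots,F_s=C$, where $s<N$.

By successive extension, choose $g$ on $C$ such that $g|_{F_i}\in\tau_{F_i}$ for all $i$. Extend $g$ to $\bar z$ so that $\omega(\bx,z)$ holds, and let $\sigma_i$ be the type of $g|_{F_i+\bar z}$. Automorphisms of $F_i+\bar z$ fix $\bar z$, since its label occurs only once. By Lemma \ref{lemadm} i), $\sigma_0$ is admissible, and $\sigma_i$ is admissible whenever $\sigma_{i-1}$ has been chosen. So the demand is met if each $\sigma_i$ comes first in its random order. This has probability at least $\kappa^{-N}$.

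The cells $F_i+\bar z$, for different $i$ and $z$, are pairwise non-isomorphic, and none is isomorphic to a face of $C$. Hence these events are independent for different $z$. The probability that some demand is not met is therefore at most
\[
c\,m^d\,|\varphi|\,(1-\kappa^{-N})^{m-N},
\]
which is less than $1$ for a computable $m$.
\end{proof}

\subsection{The Finite Model}

Fix such a choice of types. We define a $D$-model $\M'$. The set $W'_k$ consists of the named elements of $W_k$ and the terms of sort $k$. The nominals of $\varphi$ keep their denotations. A variable $p$ of $\varphi$ is true at $\bx$ iff $\bx\in\mathcal R_d$ and $p(\bx)$ is declared. Other symbols are interpreted arbitrarily. We put $x_k\,R'_k(\bx|_{D_k})\,y$ iff:
\begin{enumerate}[i)]
\item The terms among $\bx|_{D_k\cup\{k\}}$ and $y$ form a derivable set, and $x_k\,R_k(\bx|_{D_k})\,y$ is declared.
\item Either $y$ is a named element, or $y$ is a $k$-child of $\bx$ that is declared unnamed.
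\end{enumerate}
These conditions involve only $\bx|_{D_k\cup\{k\}}$ and $y$, as a $D$-model requires.

\begin{lem}[truth lemma]
Let $\bx\in\mathcal R_t$, and suppose that all terms in $[\bx]$ are declared unnamed. For each subformula $\psi$ of $\varphi$ of diamond depth at most $d-t$, we have $\M',\bx\models\psi$ iff $\psi(\bx)$ is declared.
\end{lem}
\begin{proof}
By induction on $\psi$. Variables and Boolean connectives are immediate.
\begin{description}
\item[{$[\psi=i]$}] If the relevant entry is a term, both sides are false. If it is a named element, both sides say that it is $i^V$.
\item[{$[\psi=@_i\chi]$}] The tuple $\bx[k:=i^V]$ is again in $\mathcal R_t$, and $\psi(\bx)$ is the statement $\chi(\bx[k:=i^V])$.
\item[{$[\psi=\dia_k\chi]$}] Here $t<d$. Suppose that $y$ witnesses $\psi$ in $\M'$. Then $\bx[k:=y]\in\mathcal R_{t+1}$, and by the induction hypothesis, $\chi(\bx[k:=y])$ is declared. So is the edge to $y$. By Lemma \ref{lemreach}, one derivable set contains all the terms involved. Hence $\psi(\bx)$ is declared.

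Conversely, suppose that $\psi(\bx)$ is declared. Either a named element is declared to be a witness, or we have a demand, which is met by a child of $\bx$. In both cases, the induction hypothesis gives $\M',\bx\models\psi$.\qedhere
\end{description}
\end{proof}

\begin{thm}[finite model property]\label{thmfmp}
If $D$ has no acyclic triple, then every formula $\varphi$ satisfiable in a $D$-model is satisfiable in one whose size is bounded by a computable function of $\varphi$ and $n$.
\end{thm}
\begin{proof}
The tuple $\mathbf a$ is in $\mathcal R_0$, and $\varphi(\mathbf a)$ is declared because it is true in $\M$. So $\M',\mathbf a\models\varphi$, and $|W'_k|\le cm^d$ for each $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{thmfmp} shows that i) implies ii). Searching all models up to the bound shows that ii) implies iii). Theorem \ref{thmund} shows that iii) implies i).
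\end{proof}

\begin{cor}
\begin{enumerate}[i)]
\item If $D$ is acyclic, then $\HdPL(D)$ is decidable iff $n\le2$. In particular, two-dimensional HPL and HdPL are decidable.
\item If $n=3$, then $\HdPL(D)$ is decidable iff $D$ has a cycle.
\item If dependence is symmetric, then $\HdPL(D)$ is decidable iff no three dimensions are pairwise independent.
\end{enumerate}
\end{cor}

\section{Conclusions and Future Work}

We have determined the dependency graphs for which hybrid dependent product logic, with unrestricted relations, is decidable. However many dimensions there are, the only obstruction is an acyclic set of three of them. Several questions remain.

\subsection{Complexity}

Our bound is a tower of exponentials, because it counts first-order types. If two dimensions are independent, then the logic contains $\mathbf K\times\mathbf K$, which is non-elementary \cite{goeller2015}. We have not determined which of the other decidable graphs give elementary logics.

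\subsection{Fewer or More Operators}

The reduction in Section \ref{secund} uses satisfaction operators to quantify over one dimension repeatedly. Thus Theorem \ref{main} does not classify the fragments without nominals, although its positive half applies to them. In the other direction, our cells have bounded size because a formula looks only a bounded number of steps ahead. Existential operators and transitive relations destroy this bound, so they need a separate analysis.

\end{document}
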